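# SAMPLE COMPLEXITIES MULTIPLY: THE MINIMAX COST OF DEPENDENCE AND MISALIGNMENT IN MULTI-AGENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If each of $K$ agents can be trained to accuracy $\varepsilon$ from $m/\varepsilon^2$ prompts, how many prompts does their team need? For independent subtasks the answer is of order $m/\varepsilon^2$, and parameter counting suggests that local costs add when subtasks interact. We show that the worst-case answer under conditional-value access is $\widetilde\Theta(K^4m^2/\varepsilon^2)$. With unequal local complexities it is $\widetilde\Theta\big((\sum_{k<i}\sqrt{m_km_i})^2/\varepsilon^2\big)$. Thus the complexities of two stochastic agents multiply, but no product of three or more is ever needed. The upper bound holds for arbitrary history-dependent policy classes, with no dependence on parameter count, vocabulary, or segment length. The lower bound holds for every learner, including a monolithic one. We also determine the minimax regret, up to logarithms, at every level $\alpha$ of reward misalignment. The prompt budget jumps when the target accuracy falls below order $\alpha$.

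## 1 INTRODUCTION

Is a team easy to train whenever each of its members is? The statistical case for dividing a task among specialized agents rests on this premise. Assessing it requires a law that relates the sample complexity of a team to the sample complexities of its agents.

**A question left open by sufficient budgets.** Su & Wu (2026) state a PAC bound for dependent subtasks that carries a factor $K^2$. Anonymous (2026), the starting point of this work, gives a bound without that factor. There, independent subtasks cost the largest local parameter count and dependent subtasks cost the sum, up to logarithms. That paper stresses that it compares only sufficient budgets. It does not decide whether dependence has an intrinsic cost, and its guarantee for misaligned rewards says nothing at accuracies $\varepsilon\le2\alpha$.

**Why a composition law is needed.** A policy class can be learnable from far fewer prompts than it has parameters. Adding parameter counts therefore does not tell us whether this ease of learning survives composition. We ask: **what is the minimal prompt budget of a team, given only the prompt budgets of its agents?** It is not evident that any bound exists, because an agent's history may contain an arbitrarily long random message from another agent.

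**Contribution.** We answer the question up to logarithmic factors.

- **A composition theorem.** If agent $i$ is learnable at rate $\sqrt{m_i/n}$, joint empirical maximization learns the team at rate $\widetilde O(\Gamma/\sqrt n)$, where $\Gamma=\sum_{k<i}\sqrt{m_km_i}$ (Theorem 3.1). Local learnability is the only substantive assumption.
- **A matching lower bound.** For every $m_1,\dots,m_K$ there are classes on which every learner suffers this rate (Theorem 3.2). For equal complexities, dependence raises the worst-case budget by a factor of order $K^4m$.
- **The cost of misalignment at all accuracies.** For history-independent agents and rewards within $\alpha$ of an additive reward, the minimax regret is the average local rate plus $\alpha\min\{1,\Gamma/\sqrt n\}$ (Theorem 3.3).

The product requires both randomized agents and long segments (Proposition 3.4). No composition law exists if agents are only assumed learnable alongside frozen partners (Proposition 3.5).

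**Scope and limitations.** We count prompts, and do not count rollouts or computation. The lower bounds describe the worst classes with the given local complexities. Particular architectures can be easier.

## 2 Preliminaries and Problem Formulation

### 2.1 Single-Agent Formulation

A policy $\pi$ maps an input $h$ to a distribution $\pi(\cdot\mid h)$ on a finite set $\mathcal Y$. An *example* is a pair $(h,R)$ with $R:\mathcal Y\to[0,1]$, and a *task* is a distribution over examples. Write

$$\langle\pi(h),R\rangle=\sum_y\pi(y\mid h)R(y),\qquad J(\pi)=\mathbb E\langle\pi(h),R\rangle .$$

The learner observes $n$ independent examples, and hence the conditional value of every policy on each of them. This is the conditional-value model of Anonymous (2026), with prompts allowed to carry information that the reward reads and the policy does not, such as a reference answer. The regret of $\widehat\pi$ relative to a class $\mathcal P$ is $\sup_{\pi\in\mathcal P}J(\pi)-J(\widehat\pi)$.

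### 2.2 Multi-Agent Formulation

There are $K\ge2$ agents. Agent $i$ reads the history $(x,y_1,\dots,y_{i-1})$ and draws a segment $y_i$ from a finite set $\mathcal Y_i$ of arbitrary size, using a policy in $\Pi_i$. The *team class* $\Pi$ consists of all policies

$$\pi(y\mid x)=\prod_{i=1}^K\pi_i(y_i\mid x,y_{<i}),\qquad\pi_i\in\Pi_i .$$

The reward is any function of the complete transcript with values in $[0,1]$. A class is *history-independent* if its policies read only $x$. A task is *$\alpha$-aligned* if each of its rewards satisfies

$$\max_y\Big|R(y)-\frac1K\sum_iR_i(y_i)\Big|\le\alpha\quad\text{for some }R_i:\mathcal Y_i\to[0,1].$$

### 2.3 Local Sample Complexity

**Definition 1.** For $m\ge1$, a class $\mathcal P$ is *$m$-learnable* if, for every $n$, some algorithm with outputs in $\mathcal P$ has expected regret at most $\sqrt{m/n}$ on every finitely supported task.

For $\Pi_i$, the definition treats agent $i$ as a single agent whose inputs are histories. It says that $m_i/\varepsilon^2$ examples suffice to train this agent alone. Throughout,

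$$\Gamma:=\sum_{1\le k<i\le K}\sqrt{m_km_i},\qquad L:=\log(2n).$$

The letters $c,C$ denote positive universal constants, and tildes hide logarithmic factors. Suprema and empirical maximizers are assumed measurable. An empirical optimization error $\tau$ adds $\tau$ to each upper bound.

## 3 Main Results

We state the composition law, compare the resulting budgets, and then treat misalignment. The appendices contain the proofs.

### 3.1 Sample Complexity Bounds for Teams

**Theorem 3.1 (Composition of learnable agents).** *If each $\Pi_i$ is $m_i$-learnable, then on every task, empirical maximization over the team class has expected regret at most*

$$\frac{C\,\Gamma L^6}{\sqrt n}.$$

Two ideas drive the proof. First, a learnable agent cannot transmit much information. At each history there is one reference distribution against which every policy's log-likelihood ratio is typically $O(m_i)$. The next agent must therefore be approximated outside a set of exponentially small reference probability. The entropy cost is logarithmic in that probability, which produces a product of two complexities. Log-likelihood ratios add along a transcript, so longer products do not arise.

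Second, we describe the value functions backward in time by random, nearly unbiased approximations. Their errors accumulate in squares, which gives the correct power of $K$.

**Theorem 3.2 (Matching lower bound).** *Fix $K\ge2$ and $m_1,\dots,m_K\ge1$. Let $\lambda=1$ if the $m_i$ are equal, and $\lambda=\log(e\Gamma)$ otherwise. There are finite, history-independent, $m_i$-learnable classes $\Pi_i$ with the following property. For every $n$, every $\alpha\in(0,1/2]$, and every learner, some $\alpha$-aligned task forces expected regret at least*

$$c\,\alpha\min\Big\{1,\frac{\Gamma}{\sqrt{\lambda n}}\Big\}.$$

*The learner may output any policy, inside or outside the team class.*

In the construction, one agent reveals a random row of an $m\times m$ sign matrix. Another reveals a random column, multiplied by the answer. Each agent has complexity $O(m)$, but the entry where the row and column cross determines the answer. Together the agents can fit arbitrary answers on $m^2$ prompts.

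With $K$ agents, each speaks with probability of order $1/K$. This permits rows and columns of length about $K^2m$ at the same local complexity.

### 3.2 Relative Sample Efficiency

Fix $K$ and $m_1=\dots=m_K=m$. The *worst-case budget* is the least $n$ for which every team of $m$-learnable agents has a learner with expected regret at most $\varepsilon$ on all tasks. Since $\Gamma=\binom K2m$, the two theorems give the following result.

**Corollary 3.1.** *For $\varepsilon\le c$, the worst-case budget lies between*

$$\frac{cK^4m^2}{\varepsilon^2}\qquad\text{and}\qquad\frac{CK^4m^2}{\varepsilon^2}\log^{12}\frac{Km}{\varepsilon}.$$

The corollary also holds for the normalized dependent rewards $K^{-1}\sum_iR_i(y_{\le i})$ of Anonymous (2026). Apply Theorem 3.2 to the first $K'=\max\{2,\lceil K/2\rceil\}$ agents, pay its reward at every stage $i\ge K'$, and pay a constant earlier. Only constant factors are lost.

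This is consistent with bounds that add parameter counts. Each agent in the construction has about $K^4m^2$ bits of parameters. Those bits barely affect generalization when the agent is trained alone, and they all matter once a reward couples the agents.

### 3.3 Cost of Task Misalignment

Let $\mathcal R_n(\alpha)$ be the minimax expected regret over $\alpha$-aligned tasks, maximized over history-independent $m_i$-learnable classes. Define the average local rate

$$\Delta_n:=\frac1K\sum_i\min\{1,\sqrt{m_i/n}\}.$$

**Theorem 3.3 (Minimax regret under misalignment).** *For every $\alpha\in[0,1/2]$,*

$$c\Big[\Delta_n+\alpha\min\Big\{1,\frac{\Gamma}{\sqrt{\lambda n}}\Big\}\Big]\le\mathcal R_n(\alpha)\le C\Big[\Delta_n+\alpha\min\Big\{1,\frac{\Gamma L^6}{\sqrt n}\Big\}\Big].$$

*Empirical maximization of the true reward attains the upper bound without knowing $\alpha$ or the decomposition.*

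For equal complexities and $\varepsilon\le c$, the worst-case budget is therefore

$$\Theta\Big(\frac m{\varepsilon^2}\Big)\ \text{ if }\varepsilon\ge C\alpha,\qquad\widetilde\Theta\Big(\frac{m+\alpha^2K^4m^2}{\varepsilon^2}\Big)\ \text{ if }\varepsilon\le c\alpha .$$

A threshold of order $\alpha$ is thus a property of the learning problem. When $\alpha^2K^4m$ is large, the minimax regret falls to order $\alpha$ after about $m/\alpha^2$ prompts. It stays there until about $K^4m^2$ prompts have been seen, even though the learner observes the true reward.

### 3.4 What the Product Depends On

**Proposition 3.4 (Deterministic agents and short segments).** *Suppose each $\Pi_i$ is $m_i$-learnable.*

*(a) If all policies are deterministic, empirical maximization has expected regret at most $C\sqrt{\log(2K)\sum_im_i/n}$.*

*(b) If there are at most $2^B$ transcripts, Theorem 3.1 holds with $\Gamma$ replaced by $\sqrt{1+B}\sum_i\sqrt{m_i}$.*

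Definition 1 tests an agent on all distributions of histories. The next result shows that histories generated by a frozen partner are not enough.

**Proposition 3.5 (Frozen partners give no bound).** *For every $N$ there is a two-agent team whose class becomes $1$-learnable when either agent is frozen at any of its policies, but whose minimax regret is at least $c\min\{1,\sqrt{N/n}\}$.*

## 4 Related Work

Table 1 lists the closest composition bounds. Vector contraction inequalities depend on the number of output coordinates, which for segment distributions is exponential in the segment length. Total-variation covers do compose, but a $1$-learnable class can have arbitrarily large covers: the first agent of Proposition 3.5 is an example. To our knowledge, no earlier result bounds the complexity of a stochastic pipeline using local learnability alone.

**Table 1: Composition bounds and their local assumptions.**

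| Work | Local assumption | Central result |
|---|---|---|
| Su & Wu (2026); Anonymous (2026) | Lipschitz policies in $d_i$ parameters | Sufficient budgets in terms of $\sum_id_i$ |
| Kearns et al. (1999) | Bounded combinatorial dimension; few actions | Uniform convergence from trajectory trees |
| Maurer (2016); Foster & Rakhlin (2019) | Rademacher complexities of coordinates | Contraction for Lipschitz functions of vectors |
| Fathollah Pour & Ashtiani (2022) | Total-variation covers | Covers of composed random maps |
| This work | Learnability at rate $\sqrt{m_i/n}$ | Worst-case rate $\widetilde\Theta(\Gamma/\sqrt n)$ |

Work on chain-of-thought learning studies the iteration of a next-token rule under supervised feedback (Joshi et al., 2025; Hanneke et al., 2026; Li, 2026; Doron-Arad et al., 2026). Our agents have separate classes, emit whole segments, and face arbitrary rewards.

Several ingredients come from elsewhere. The crossing row and column is the equality protocol of Ambainis (1996). The product law is a statistical counterpart of the quadratic gap for private-coin simultaneous messages (Newman & Szegedy, 1996; Babai & Kimmel, 1997). Those results measure message length, which Theorem 3.1 does not restrict.

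Backward recursion against reference distributions appears in Bagnell et al. (2003), and randomized telescoping sums in Rhee & Glynn (2015). Lemma B.2 is a form of an entropy bound of Rudelson & Vershynin (2006), which builds on Mendelson & Vershynin (2003). Passing from Rademacher complexity to covers and back follows Srebro et al. (2010).

## 5 Concluding Discussion

Learnability at the square-root rate survives sequential composition, up to logarithms, at a price quadratic in the local complexities. For $K$ agents of complexity $m$, independent subtasks need order $m/\varepsilon^2$ prompts. Deterministic teams need at most $\widetilde O(Km/\varepsilon^2)$, and stochastic teams can need $K^4m^2/\varepsilon^2$. Evidence that each agent generalizes well in isolation therefore certifies much less about the team than parameter counting suggests.

**Limitations and Future Work.** We do not know the correct logarithmic factors. The hard classes use random codes, and it remains open whether standard neural classes exhibit the product. Definition 1 requires local learners to output policies in their own classes, and we have not determined the law when they may leave them.

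## AI USE STATEMENT

An AI system wrote this manuscript. The proofs have not been formally verified.

## REFERENCES

A. Ambainis. Communication complexity in a 3-computer model. *Algorithmica*, 1996.

Anonymous. Understanding single- and multi-agent learning: Complexity, alignment, and error propagation. Submission to ICLR 2027, 2026.

L. Babai and P. Kimmel. Randomized simultaneous messages: Solution of a problem of Yao in communication complexity. *CCC*, 1997.

J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.

I. Doron-Arad, I. Mehalel, and E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.

A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

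S. Hanneke, I. Mehalel, and S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. arXiv:2503.07932, 2025.

M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.

A. Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 2003.

I. Newman and M. Szegedy. Public vs. private coin flips in one round communication games. *STOC*, 1996.

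C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

J. Su and C. Wu. When do multi-agent systems outperform? Analysing the learning efficiency of agentic systems. arXiv:2602.08272, 2026.

## A LEARNABILITY AND RADEMACHER COMPLEXITY

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. Define

$$A_n(\mathcal P):=\sup_{h_j,\;Q_j\in[-1,1]^{\mathcal Y}}\ \mathbb E\sup_{\pi\in\mathcal P}\sum_{j=1}^n\sigma_j\langle\pi(h_j),Q_j\rangle .$$

Inputs may repeat. The sequence $A_n$ is nondecreasing, and $A_n\le n$.

We use Dudley's inequality in the following form (Srebro et al., 2010). If $V\subset[-1,1]^n$ is covered by $\mathcal N(u)$ balls of radius $u$ in the norm $n^{-1/2}\|\cdot\|_2$, then for $0<u_0\le1$,

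$$\frac1n\mathbb E\sup_{v\in V}\sum_j\sigma_jv_j\le4u_0+\frac{12}{\sqrt n}\int_{u_0}^1\sqrt{\log\mathcal N(u)}\,du.\tag{A.1}$$

**Lemma A.1.** *Empirical maximization over $\mathcal P$ has expected regret at most $A_n/n$. Conversely, if $\mathcal P$ is $m$-learnable, then $A_n\le14\sqrt{mn}$ for all $n$.*

*Proof.* By symmetrization, the expected regret is at most

$$\frac2n\mathbb E\sup_\pi\sum_j\sigma_j\langle\pi(h_j),R_j\rangle.\tag{A.2}$$

Subtracting $1/2$ from each reward leaves this unchanged and gives the first claim.

For the converse, fix $2n$ pairs $(h_j,Q_j)$. Given $\sigma$, let the task draw $j$ uniformly and return $(h_j,(1+\sigma_jQ_j)/2)$. Then

$$J(\pi)=\frac12+\frac1{4n}\sum_{j\le2n}\sigma_j\langle\pi(h_j),Q_j\rangle .$$

Run the learner on $n$ examples and condition on the indices drawn. In the sum for $\widehat\pi$, each unseen index contributes zero in expectation. The seen indices contribute at most $A_n$, because $\widehat\pi\in\mathcal P$. The regret guarantee therefore gives $A_{2n}\le A_n+4\sqrt{mn}$.

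Since $A_1\le1$, induction yields $A_n\le4\sqrt{mn}/(\sqrt2-1)$ when $n$ is a power of two. Monotonicity completes the proof. □

## B REFERENCE DISTRIBUTIONS AND SHORT DESCRIPTIONS

### B.1 A learnable agent transmits little information

**Lemma B.1.** *Suppose $A_t(\mathcal P)\le r\sqrt t$ for all $t$, where $r\ge1$. For each input $h$ there is a distribution $\mu(\cdot\mid h)$ with the following property. For every $\pi\in\mathcal P$ there are positive integers $\ell_\pi(h,y)$ such that*

$$\pi(y\mid h)\le8^{\ell_\pi(h,y)}\mu(y\mid h),\qquad\Pr_{y\sim\pi(\cdot\mid h)}[\ell_\pi(h,y)>t]\le\frac{4r}{\sqrt t}\quad(t=1,2,\dots).$$

*Proof.* Fix $h$ and $t$. Let $\mathcal U=\{\pi(\cdot\mid h):\pi\in\mathcal P\}$ and $M=2^t$. Given $u_1,\dots,u_M\in\mathcal U$, partition $\mathcal Y$ into sets $E_k$ on which $u_k$ is largest. Put

$$s=\frac1M\sum_ku_k(E_k)=\frac1M\sum_y\max_ku_k(y).$$

Take a uniformly random bijection $\tau:[M]\to\{\pm1\}^t$, and set $Q_j=\tau(l)_j$ on $E_l$. Given $\sigma$, choose $u_k$ with $k=\tau^{-1}(\sigma)$. The index $k$ is uniform. Conditional on $(\sigma,k)$, we have $\mathbb E\langle\sigma,\tau(l)\rangle=-t/(M-1)$ for $l\ne k$. Hence $A_t\ge t(s-1/(M-1))$, and

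$$s\le2r/\sqrt t.\tag{B.1}$$

Start with $w=0$. While some $u\in\mathcal U$ has $\sum_y(u-w)_+>2r/\sqrt t$, replace $w$ by $\max(w,u)$. By (B.1), this stops before $M$ steps. The resulting function $w_t$ has mass at most $2^t$, and every $u\in\mathcal U$ satisfies

$$u(\{y:u(y)>2w_t(y)\})\le2\sum_y(u-w_t)_+\le4r/\sqrt t .$$

Let $\ell_\pi(h,y)$ be the least $t$ with $\pi(y\mid h)\le2w_t(y)$. The last display shows that it exists and has the stated tail. The function $\sum_t4^{-t}w_t$ has mass at most one, so some distribution $\mu$ dominates it. Then $\pi\le2\cdot4^{\ell}\mu\le8^{\ell}\mu$. □

### B.2 Covers with subgaussian error

For $r\ge1$ and finite $\Omega$, call $\mathcal F\subset[-1,1]^\Omega$ *$r$-bounded* if

$$\mathbb E\sup_{g\in\mathcal F}\sum_{h\in S}\sigma_hg(h)\le r\sqrt{|S|}\qquad\text{for all }S\subset\Omega .$$

The next lemma and its proof follow Rudelson & Vershynin (2006).

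**Lemma B.2.** *Let $|\Omega|\le M$ and $t\in(0,1]$. If $\mathcal F$ is finite and $r$-bounded, with pairwise sup-distances greater than $t$, then*

$$\log|\mathcal F|\le Cr^2t^{-2}\log(2M/t)\,(\log\log16M)^2 .$$

*Proof.* Put $k=\lceil\log_2\log_2(8M)\rceil$ and $\gamma=t/(2k+2)$. We first show that every $\mathcal G\subset\mathcal F$ with $|\mathcal G|\ge2$ can be split. That is, there are $h\in\Omega$ and $a\in\gamma\mathbb Z$ for which

$$\mathcal G_+=\{g\in\mathcal G:g(h)\ge a+\gamma\},\qquad\mathcal G_-=\{g\in\mathcal G:g(h)\le a\}$$

are nonempty and $\sqrt{|\mathcal G_+|}+\sqrt{|\mathcal G_-|}\ge\sqrt{|\mathcal G|}$.

Suppose otherwise. Draw $g$ uniformly from $\mathcal G$, fix $h$, and write $T(a)=\Pr[g(h)>a]$. For a grid point $a$ at or above a median of $g(h)$, we have $T(a)\le1/2$ and

$$T(a+\gamma)\le\big(1-\sqrt{1-T(a)}\big)^2\le T(a)^2 .$$

Thus $g(h)$ exceeds its median by more than $(k+1)\gamma=t/2$ with probability at most $2^{-2^k}\le1/(8M)$. The lower tail is symmetric. At least three quarters of $\mathcal G$ therefore lies within sup-distance $t/2$ of the vector of medians. This contradicts separation.

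Say that $\mathcal G$ *shatters* $(S,a)$, where $S\subset\Omega$ and $a\in(\gamma\mathbb Z)^S$, if for each $S'\subset S$ some $g\in\mathcal G$ has $g\ge a+\gamma$ on $S'$ and $g\le a$ on $S\setminus S'$. Let $s(\mathcal G)$ count the shattered pairs, including the empty pair.

A pair shattered by both parts of a split cannot contain $h$. Adding $h$ at the split level gives a pair shattered by $\mathcal G$ and by neither part. Hence $s(\mathcal G)\ge s(\mathcal G_+)+s(\mathcal G_-)$, and induction gives $s(\mathcal F)\ge\sqrt{|\mathcal F|}$.

Finally, a shattered pair satisfies $\gamma|S|/2\le r\sqrt{|S|}$, and its levels lie in $[-1,1]$. Therefore $s(\mathcal F)\le(1+3M/\gamma)^{4r^2/\gamma^2}$. □

For a distribution $\mu$ on $\Omega$, define the seminorm

$$\|g\|_\psi=\sup_{p\in\{2,4,8,\dots\}}\|g\|_{L_p(\mu)}/\sqrt p .$$

**Lemma B.3.** *For $\eta\in(0,1]$, an $r$-bounded class contains an $\eta$-net in $\|\cdot\|_\psi$ whose logarithmic size is at most $Cr^2\eta^{-2}\log^4(4r/\eta)$.*

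*Proof.* Differences are bounded by $2$, so only $p\le4/\eta^2$ matters. Fix such a $p$ and put $t=\eta\sqrt p/4$. Consider $N\ge2$ functions at pairwise $L_p$-distance greater than $2t$. Each pair satisfies

$$(2t)^p<t^p+2^p\mu(|g-g'|>t),$$

so $\mu(|g-g'|>t)\ge(t/2)^p$. By a union bound, some sample of $M=\lceil2(2/t)^p\log N\rceil$ points separates every pair by more than $t$.

Put $x=\log N$. Then $\log(2M/t)\le C[p\log(8/\eta)+\log(2+x)]$ and $t^{-2}=16/(p\eta^2)$. Lemma B.2 gives

$$x\le Cr^2\eta^{-2}\log^3\big(8(2+x)/\eta\big),$$

and hence $x\le Cr^2\eta^{-2}\log^3(4r/\eta)$.

A maximal separated set partitions the class into cells of $L_p$-diameter at most $4t=\eta\sqrt p$. Intersect these partitions over the $O(\log(4/\eta))$ relevant values of $p$, and take one function from each nonempty cell. □

### B.3 Nearly unbiased descriptions

**Lemma B.4.** *Let $\mathcal F$ be $r$-bounded, $\eta\in(0,1]$, and $L_0=\log(4r/\eta)$. There is a prefix-free code, depending only on $(\mathcal F,\mu,\eta)$, with the following property. Each $g\in\mathcal F$ has a random codeword of expected length at most $Cr^2\eta^{-2}L_0^5$. Its decoding $\widehat g:\Omega\to\mathbb R$ satisfies $|\mathbb E\widehat g|\le1$, and the function*

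$$v(h):=\operatorname{Var}\widehat g(h)+6|\mathbb E\widehat g(h)-g(h)|$$

*satisfies $\|v\|_{L_{p/2}(\mu)}\le CpL_0\eta^2$ for $p=2,4,8,\dots$.*

*Proof.* Let $k_*=\lceil2\log_2(2/\eta)\rceil$. For $1\le k\le k_*$, fix a $2^{-k}$-net from Lemma B.3, and let $g_k$ be its nearest point to $g$. Put $g_0=0$, so that $\|g_k-g_{k-1}\|_\psi\le3\cdot2^{-k}$.

Take independent Bernoulli variables $B_k$ with means $q_k=\min\{1,4^{-k}/\eta^2\}$, and set

$$\widehat g=\sum_{k=1}^{k_*}\frac{B_k}{q_k}(g_k-g_{k-1}).$$

The codeword lists all $B_k$. For each $k$ with $B_k=1$, it then lists fixed-length indices of $g_{k-1}$ and $g_k$. Its expected length is at most $k_*+C\sum_kq_kr^24^kL_0^4$, which gives the stated bound.

We have $\mathbb E\widehat g=g_{k_*}$ and $\|g_{k_*}-g\|_{L_{p/2}}\le\sqrt p\,2^{-k_*}\le p\eta^2$. Also,

$$\|\operatorname{Var}\widehat g\|_{L_{p/2}}\le\sum_{k:q_k<1}q_k^{-1}\|g_k-g_{k-1}\|_{L_p}^2\le9k_*p\eta^2 .\qquad\square$$

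## C PROOF OF THEOREM 3.1

Define

$$r_i=14\sqrt{m_i},\qquad S_i=1+\sum_{k<i}r_k,\qquad G=\sum_ir_iS_i .$$

Since $m_i\ge1$ and $K\ge2$, we have $\sum_i\sqrt{m_i}\le2\Gamma$, so $G\le C\Gamma$. By Lemma A.1, it suffices to prove

$$A_n(\Pi)\le CGL^6\sqrt n.\tag{C.1}$$

We may assume $G\le\sqrt n$. Then $K$, $r_i$, and $S_i$ are at most $\sqrt n$, and $L\ge1$.

Fix pairs $(x_j,Q_j)$, $j\le n$, with $|Q_j|\le1$. Let $\Omega_i=[n]\times\mathcal Y_1\times\dots\times\mathcal Y_{i-1}$, where policies read $j$ as $x_j$. Let $\mu_i$ be the distribution on $\Omega_i$ that draws $j$ uniformly and then draws each segment from its reference distribution in Lemma B.1. These distributions do not depend on the team's policy.

For a team policy $\pi$, write $(\pi_iV)(h)=\sum_y\pi_i(y\mid h)V(h,y)$. Define

$$V_{K+1}(j,y)=Q_j(y),\qquad V_i=\pi_iV_{i+1}.$$

We will cover the set of vectors $V_1\in[-1,1]^n$ obtained as $\pi$ varies. Fix $\rho\in[1/n,1]$ and put $\eta_i^2=\rho^2r_i/(GS_i)$. Then $\eta_i\le1$ and

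$$\sum_i\eta_i^2S_i^2=\rho^2,\qquad\sum_i\frac{r_i^2}{\eta_i^2}=\frac{G^2}{\rho^2},\qquad\log\frac{4r_i}{\eta_i}\le CL.\tag{C.2}$$

### C.1 Backward description

Fix $\pi$ and start with $\widehat V_{K+1}=V_{K+1}$. Given $\widehat V_{i+1}$ with values in $[-1,1]$, the class

$$\mathcal F_i=\{\pi_i'\widehat V_{i+1}:\pi_i'\in\Pi_i\}$$

is $r_i$-bounded by Lemma A.1. Apply Lemma B.4 to $g_i=\pi_i\widehat V_{i+1}$, with distribution $\mu_i$, accuracy $\eta_i$, and fresh coins. Let $\widehat V_i$ be the decoded function $\widehat g_i$, clipped to $[-1,1]$.

A decoder that knows $\widehat V_{i+1}$ also knows $\mathcal F_i$ and its code. The concatenated codewords therefore determine $\widehat V_1$ without knowledge of $\pi$. By (C.2), their expected total length is at most

$$CL^5G^2/\rho^2.\tag{C.3}$$

### C.2 Errors accumulate in squares

Write $\mathbb E_\omega$ for expectation over the coins, and let $v_i$ be the function from Lemma B.4 at stage $i$. Define

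$$\phi_i(h)=\big(\mathbb E_\omega(\widehat V_i(h)-V_i(h))^2\big)^{1/2}\le2,\qquad w_i(h)=\mathbb E_\omega v_i(h).$$

Clipping cannot increase the distance to $V_i$. Also, $(a+b)^2\le a^2+6|b|$ when $|a|,|b|\le2$. Conditional on the coins of stages $i+1,\dots,K$, the mean squared error at $h$ is thus at most $(g_i(h)-V_i(h))^2+v_i(h)$.

Since $g_i-V_i=\pi_i(\widehat V_{i+1}-V_{i+1})$, Minkowski's inequality gives

$$\phi_i^2\le w_i+(\pi_i\phi_{i+1})^2,\qquad\|w_i\|_{L_{p/2}(\mu_i)}\le CpL\eta_i^2.\tag{C.4}$$

Fix $j$ and generate histories $h_1=j,h_2,\dots,h_{K+1}$ from $\pi$. Put

$$W_i=\sum_{k<i}w_k(h_k),\qquad Z_i=\sqrt{W_i+\phi_i(h_i)^2}.$$

The history $h_i$ determines $W_{i+1}$. By (C.4) and convexity of $s\mapsto\sqrt{W_{i+1}+s^2}$, we have $Z_i\le\mathbb E[Z_{i+1}\mid h_i]$.

Stop this submartingale at the first $i\le K$ with $W_{i+1}>1$, or at $K+1$ if there is none. Its stopped value is at most $\sqrt5$ in the first case and equals $\sqrt{W_{K+1}}$ in the second. Hence

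$$\phi_1(j)\le\sqrt5\;\mathbb E\min\{1,\sqrt{W_{K+1}}\}.\tag{C.5}$$

### C.3 Change of measure

Let $\ell_k=\ell_{\pi_k}(h_k,y_k)$ and $T_i=\sum_{k<i}\ell_k$. The integer $T_i$ is a function of $h_i$. By Lemma B.1, the probability of reaching $h\in\Omega_i$ from $j$ is at most $n\,8^{T_i(h)}\mu_i(h)$.

For $s\ge1$, apply Markov's inequality to (C.4), with $p\in[2s,4s)$ a power of two. For a universal $C_1\ge1$, this gives $\mu_i(w_i>C_1L\eta_i^2s)\le16^{-s}$. Summing over the values of $T_i$ and over $i$,

$$\Pr\big[\exists i:\ w_i(h_i)>C_1L\eta_i^2(T_i+L)\big]\le Kn\sum_{t\ge0}8^t16^{-t-L}\le\frac1n\le\rho .$$

By (C.2), $\sum_i\eta_i^2\le\rho^2$ and $\sum_{i>k}\eta_i^2\le\rho^2/S_{k+1}^2$. Outside the event above, it follows that

$$W_{K+1}\le C_1L\rho^2\Big(L+\sum_{k<K}\frac{\ell_k}{S_{k+1}^2}\Big).$$

Consequently,

$$\min\{1,\sqrt{W_{K+1}}\}\le C\rho L+C\rho\sqrt L\sum_{k<K}\frac{\min\{\sqrt{\ell_k},n^2\}}{S_{k+1}} .$$

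The truncation is valid because any truncated term already exceeds one.

Lemma B.1 gives $\Pr[\sqrt{\ell_k}>s]\le Cr_k/s$ for $s\ge1$. Therefore $\mathbb E\min\{\sqrt{\ell_k},n^2\}\le Cr_kL$. Moreover,

$$\sum_{k<K}\frac{r_k}{S_{k+1}}\le\sum_{k<K}\log\frac{S_{k+1}}{S_k}\le L .$$

Substituting into (C.5) shows that $\phi_1(j)\le C_2\rho L^{5/2}$ for every $j$, with a universal $C_2\ge1$.

### C.4 From descriptions to covers

Apply Markov's inequality to both the length and the squared error. Some outcome of the coins has length at most three times (C.3) and satisfies

$$n^{-1/2}\|\widehat V_1-V_1\|_2\le2C_2\rho L^{5/2}.$$

The decoder is the same for every $\pi$, so the decodings of all strings of at most this length form a cover. Thus

$$\log\mathcal N(u)\le CL^{10}G^2/u^2\qquad\text{for }2C_2L^{5/2}/n\le u\le1 .$$

Inequality (A.1), with $u_0=\min\{1,2C_2L^{5/2}/n\}$, proves (C.1). □

## D PROOF OF THEOREM 3.2

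### D.1 Rows and columns are easy to learn

**Lemma D.1.** *Let $a,b$ be positive integers and $N=ab$. For $z\in\{\pm1\}^N$, $j\in[N]$, and $v\in[a]$, draw the symbols $c_z(j,v)\in\{\pm1\}^b$ independently and uniformly. On input $j$, policy $p_z$ outputs $(v,c_z(j,v))$ with $v$ uniform. With probability at least $3/4$, simultaneously for all $n$,*

$$A_n(\{p_z\})\le C\sqrt{n(b+\log N)}.$$

*Proof.* View $p_z$ as a vector indexed by $(j,v,s)$, with entries $\mathbf 1\{s=c_z(j,v)\}/a$. Its dimension is $D=Na2^b$.

Given pairs $(j_k,Q_k)$ and independent standard Gaussians $\zeta_k$, put

$$W=n^{-1/2}\sum_k\zeta_k\,e_{j_k}\otimes Q_k .$$

By Jensen's inequality over the $|\zeta_k|$, the Rademacher sum for these pairs is at most $C\sqrt n\,\mathbb E\max_z\langle W,p_z\rangle$.

Let $\mathcal C$ be the set of covariance matrices that are block diagonal over $j$ and satisfy $\sum_j\nu_j\le1$, where $\nu_j$ is the largest variance in block $j$. The covariance of $W$ belongs to $\mathcal C$. We bound $\mathbb E\max_z\langle W,p_z\rangle$ uniformly over centered Gaussian vectors with covariance in $\mathcal C$. For each of them, $\operatorname{Var}\langle W,p_z\rangle\le1$.

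**One covariance.** Let $\theta=a\sqrt b$, and define

$$\Psi(W)=\log\mathbb E_{\rm code}\,e^{\theta\langle W,p_z\rangle}=\sum_{j,v}\log\Big(2^{-b}\sum_se^{\theta W(j,v,s)/a}\Big).$$

Jensen's inequality gives $\mathbb E\Psi\le\sum_{j,v}\theta^2\nu_j/(2a^2)\le N/2$.

The quantities $\omega_z=\mathbb E_W\exp(\theta\langle W,p_z\rangle-\Psi(W))$ are independent functions of the code, each with mean one. Call $z$ *exceptional* if $\omega_z>e^{2N}$, and *ordinary* otherwise. The probability that at least $t$ indices are exceptional is at most $(2^Ne^{-2N})^t\le e^{-t}$.

For the ordinary indices, Jensen's inequality gives

$$\theta\,\mathbb E\max_{z\text{ ordinary}}\langle W,p_z\rangle\le\mathbb E\Psi+\log\sum_{z\text{ ordinary}}\omega_z\le4N .$$

Suppose fewer than $t$ indices are exceptional. Their differences from one fixed ordinary index have variance at most $4$. The Gaussian maximal inequality then yields

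$$\mathbb E\max_z\langle W,p_z\rangle\le4\sqrt b+2\sqrt{2\log(t+1)}.\tag{D.1}$$

If no index is ordinary, the maximal inequality gives (D.1) directly.

**All covariances.** Choose a net $\mathcal C_0\subset\mathcal C$ with entrywise accuracy $D^{-4}$ and size at most $(3D^4)^{D^2}$. Take $t=\lceil\log(4|\mathcal C_0|)\rceil$. With probability at least $3/4$, inequality (D.1) holds throughout $\mathcal C_0$. Here $\log(t+1)\le C(b+\log N)$.

Every $\Lambda\in\mathcal C$ satisfies $\Lambda\preceq\Lambda_0+D^{-3}I$ for some $\Lambda_0\in\mathcal C_0$. The expected maximum is monotone in this order, by convexity. Adding independent noise of covariance $D^{-3}I$ increases it by at most $D^{-3/2}\sqrt D\max_z\|p_z\|_2\le1$. □

### D.2 A team that can fit many answers is hard to learn

**Lemma D.2.** *Let the prompts be $[N]$, and let $\operatorname{ans}$ map transcripts to $\{-1,0,1\}$. Suppose that for each $z\in\{\pm1\}^N$, some policy in the class satisfies $z_j\,\mathbb E[\operatorname{ans}(y)\mid j]\ge\kappa>0$ for all $j$. Then for $\alpha\in(0,1/2]$, every learner has expected regret at least $c\alpha\kappa^2\min\{1,\sqrt{N/n}\}$ on some $\alpha$-aligned task.*

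*Proof.* Draw $z$ uniformly and fix $\beta\in(0,1/2]$. An example has a uniform prompt $j$, a hidden sign $\xi$ of mean $\beta z_j$, and reward

$$R(y)=\tfrac12+\alpha\,\xi\operatorname{ans}(y).$$

This reward is within $\alpha$ of a constant, so the task is $\alpha$-aligned. For any policy, write $a_\pi(j)=\mathbb E[\operatorname{ans}(y)\mid j]$. Then

$$J(\pi)=\frac12+\frac{\alpha\beta}N\sum_jz_ja_\pi(j),$$

and the class optimum is at least $1/2+\alpha\beta\kappa$.

Flipping $z_j$ changes the law of the sample by a KL divergence of at most $(n/N)\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2n/N$. Pinsker's inequality gives $\mathbb E[z_ja_{\widehat\pi}(j)]\le\beta\sqrt{2n/N}$. With $\beta=\frac12\min\{1,\kappa\sqrt{N/(2n)}\}$, the regret averaged over $z$ is at least $\alpha\beta\kappa/2$. □

### D.3 Construction of the team

To *thin* a class with probability $q$, let each policy produce its usual output with probability $q$, and a silence symbol otherwise. The silent term is common to all policies, so the thinned class has complexity at most $qA_n$. Suppose $A_n\le C_0\sqrt{dn}$, with $C_0\ge1$ and $d\ge m_i$. By Lemma A.1, thinning with

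$$q_i=C_0^{-1}\sqrt{m_i/d}\tag{D.2}$$

produces an $m_i$-learnable class.

Partition the agents into two groups, and let $s_1\ge s_2$ be the sums of $\sqrt{m_i}$ over the groups. A random partition has $\mathbb E[s_1s_2]=\Gamma/2$, so we may assume $s_1s_2\ge\Gamma/2$. When the $m_i$ are equal, use a balanced partition, which satisfies this inequality and also $s_1\le2s_2$. Put $a=\lceil s_1^2\rceil$ and $b=\lceil s_2^2\rceil$.

**Case $b\ge\log a$.** Let $N=ab\ge\Gamma^2/4$. For each $z\in\{\pm1\}^N$ and $j\in[N]$, draw an independent uniform matrix $F_{z,j}\in\{\pm1\}^{b\times a}$. On prompt $j$:

- the row policy indexed by $z$ outputs $(u,F_{z,j}(u,\cdot))$ for a uniform $u\in[b]$;
- the column policy indexed by $z$ outputs $(v,z_jF_{z,j}(\cdot,v))$ for a uniform $v\in[a]$.

Each class has the distribution in Lemma D.1, with $a$ and $b$ exchanged for the rows. Also, $\log N\le2b\le2a$. We can therefore fix matrices for which the row and column classes have complexities at most $C_0\sqrt{an}$ and $C_0\sqrt{bn}$, respectively, for all $n$.

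Give each agent in the first group the row class, thinned by (D.2) with $d=a$. Give each agent in the second group the column class, thinned with $d=b$. In each group $\sum_iq_i\ge1/(\sqrt2C_0)$. With probability at least

$$\kappa=\big(1-e^{-1/(\sqrt2C_0)}\big)^2,$$

the transcript thus contains both a row and a column.

Define $\operatorname{ans}$ from the first row and first column in the transcript, by multiplying entry $v$ of the row by entry $u$ of the column. Set it to zero if either is missing. When all agents use the same $z$, every nonzero answer equals $z_jF_{z,j}(u,v)^2=z_j$. Lemma D.2 now gives the theorem.

**Case $b<\log a$.** Let $N=a$. The *tabular class* consists of the policies that output $z_j$ on prompt $j$. If prompt $j$ occurs $n_j$ times, its Rademacher sum is at most $\sum_j\sqrt{n_j}\le\sqrt{Nn}$.

Give each agent in the first group this class, thinned by (D.2) with $d=a$. Keep the second group silent. Let $\operatorname{ans}$ be the first sign emitted, or zero if there is none. Lemma D.2 applies with a universal $\kappa$ and with $N\ge\Gamma^2/(4b)$.

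Since $s_1\le s_1s_2\le\Gamma$, we have $b<\log(2\Gamma^2)\le2\log(e\Gamma)$. When the $m_i$ are equal, $a\le4b$, so $b<\log(4b)$ and $b\le2$. In both situations $N\ge\Gamma^2/(8\lambda)$, as required. □

## E PROOFS OF THE REMAINING RESULTS

### E.1 Proof of Theorem 3.3

In (A.2), write each reward as $K^{-1}\sum_iR_i+\alpha Q$ with $|Q|\le1$. By history independence, the value of $R_i$ depends only on $\pi_i$. The expected regret is therefore at most

$$\frac1K\sum_i\frac{A_n(\Pi_i)}n+\frac{2\alpha A_n(\Pi)}n .$$

Lemma A.1, inequality (C.1), and $A_n\le n$ give the upper bound.

Theorem 3.2 gives the second term of the lower bound. For the first, let $d_i=\lceil m_i\rceil$ and draw prompts $(j_1,\dots,j_K)$ uniformly from $\prod_i[d_i]$. Give agent $i$ the tabular class on coordinate $j_i$, thinned with probability $1/2$. This class is $m_i$-learnable.

Encode silence by zero and use the additive reward with $R_i(y_i)=(1+\xi_iy_i)/2$. Generate the signs $\xi_i$ as in Lemma D.2, independently across agents, each with its own $z$ and $\beta$. That proof applies to each summand and gives regret at least $c\Delta_n$. The larger of the two lower bounds is at least half their sum. □

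### E.2 Proof of Proposition 3.4

(a) We use a standard forward cover. The binary functions $(h,Q)\mapsto Q(\pi_i(h))$, with $Q\in\{\pm1\}^{\mathcal Y_i}$, have VC dimension at most $r_i^2$ by Lemma A.1. Under any distribution, a class of VC dimension $d$ has an internal cover of size at most $e(d+1)(2e/u)^d$ at disagreement probability $u$ (Haussler, 1995).

For uniform $Q$, two of these functions disagree with half the probability that the corresponding policies do. Thus, under any distribution of histories, $\Pi_i$ has a cover at disagreement probability $u^2/K$ with logarithmic size at most $Cm_i\log(2K/u)$.

Given $n$ prompts, cover agent $i$ on the $n$ histories generated by the approximations already chosen for earlier agents. The first disagreement between the true and approximate transcripts occurs at one of these histories. The transcripts therefore differ on at most $u^2n$ prompts. This gives $\log\mathcal N(2u)\le C\sum_im_i\log(2K/u)$, and (A.1) finishes the proof.

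(b) Repeat Appendix C with $\mu_i$ uniform on $\Omega_i$, $S_i=\sqrt{1+B}$, and $T_i=\lceil B\rceil$. The likelihood bound in Section C.3 still holds. Outside its exceptional event, (C.2) directly gives $W_{K+1}\le CL^2\rho^2$. The remaining steps are unchanged, with $G=\sqrt{1+B}\sum_ir_i$. □

### E.3 Proof of Proposition 3.5

Index both classes by $z\in\{\pm1\}^N$, and put $\chi_z(S)=\prod_{k\in S}z_k$. On prompt $j\in[N]$, the first agent draws a uniform subset $S\subset[N]$ and outputs $(S,\chi_z(S))$. The second reads $S$ and outputs $z_j\chi_z(S)$.

When both agents use the same $z$, the product of their signs is $z_j$. Lemma D.2 gives the lower bound.

Now freeze either agent. For any pair $(j,Q)$ with $|Q|\le1$, the value of the other agent's policy $z$ is a constant plus

$$e(z)=\pm\,\mathbb E_S[\chi_z(S)q(S)],$$

where $|q|\le1$ and $q$ does not depend on $z$. The functions $\chi_z$ are orthonormal, so $\sum_ze(z)^2\le1$. For $n$ pairs, it follows that

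$$\mathbb E\max_z\sum_k\sigma_ke_k(z)\le\Big(\sum_z\sum_ke_k(z)^2\Big)^{1/2}\le\sqrt n .$$

By Lemma A.1, the class with one frozen agent is $1$-learnable. □
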